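# Anchored primal-dual splitting for distributed min-max problems that are convex-concave only on the common domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed splitting methods for min-max problems with private constraints require each agent's saddle function to be convex-concave on at least that agent's own domain. The problem itself involves only the intersection of these domains. We ask whether convexity-concavity on the intersection is enough. We show that a recent forward-reflected method can then diverge. If the intersection has empty interior, no span method has a dimension-free residual rate. Given a ball inside the intersection, however, the rate $\mathcal O(1/N)$ can be recovered. We construct a single-loop method that uses one proximal step and one communication round per iteration and needs only locally Lipschitz gradients. Every point at which an agent evaluates a gradient satisfies the private constraints of all agents. The iterates converge to a saddle point, and the duality gap of each agent's last iterate is $\mathcal O(1/N)$. On path networks, a lower bound matches the dependence on $N$, the radius of the ball and the number of agents.

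**Keywords** distributed optimisation, min-max problems, private constraints, primal-dual splitting, Halpern iteration, feasible methods

**MSC2020** 68W15, 90C25, 90C47, 47H05, 65K15

## 1 Introduction

This paper studies a min-max problem whose smooth terms are well behaved only where all the constraints hold.

**Problem 1.1.** Let $n\ge2$. For $i\in\{1,\dots,n\}$, let $f_i$ and $g_i$ be proper lower semicontinuous convex functions on $\mathbb R^p$ and $\mathbb R^q$, and put $h_i(x,y):=f_i(x)+g_i(y)$. Define the *common domain*
$$S:=\bigcap_{i=1}^n\overline{\operatorname{dom}}\,h_i .$$
Let each $\phi_i$ be differentiable near $S$ and convex-concave on $S$, with a gradient that is locally Lipschitz on $S$. Find a saddle point, over $\bigcap_i\operatorname{dom}h_i$, of
$$\Psi(x,y):=\sum_{i=1}^n\bigl(f_i(x)+\phi_i(x,y)-g_i(y)\bigr).$$

Agent $i$ can evaluate $\nabla\phi_i$ and the proximity operator of $h_i$, and can send vectors to its neighbours in a connected network. No agent can project onto $S$.

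Malitsky and Tam [13] solved this problem for globally convex-concave $\phi_i$ with Lipschitz gradients. Atenas, Dao, Tam and Torregrosa-Belén [3] reduced the requirements to local Lipschitz continuity and convexity-concavity of $\phi_i$ on $\operatorname{dom}h_i$. Their method, DPRGL, has an ergodic $\mathcal O(1/N)$ rate for a consensus-penalised gap. Nguyen-Trung, Necoara and Tran-Dinh [15] obtained accelerated last-iterate rates, again assuming that each agent's operator is monotone on its own domain. Their gap is evaluated at the network average or at its projection onto the common domain.

The domain of convexity matters in practice. The robust Poisson model of [3] is guaranteed to be convex in $x$ only when $y\ge0$, and every agent in that model holds a copy of the constraint on $y$. This suggests a question.

> *Must every agent hold the constraints that make its function convex-concave, or is it enough that some agent holds them?*

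The difficulty is that primal-dual iterates reach $S$ only in the limit, while gradients taken outside $S$ can be misleading. We answer the question under the following hypothesis, in which a known interior point has been translated to the origin and $\mathbb B$ is the closed unit ball.

**Assumption 1.2.** Numbers $0<r\le R_0$ are known such that $r\mathbb B\subseteq\operatorname{int}\operatorname{dom}h_i$ for all $i$, and Problem 1.1 has a solution in $R_0\mathbb B$.

Our results are as follows.

1. Under Assumption 1.2, DPRGL can diverge. Moreover, the problem cannot in general be reduced to the setting of [3] by redefining $\phi_i$ outside $S$ (Section 3).
2. A new method evaluates gradients only in $S$ and converges to a saddle point. Each agent's last iterate is exactly feasible and has duality gap $\mathcal O(1/N)$, with dimension-free constants (Theorem 6.1).
3. For constrained problems on path networks, this bound is optimal up to an absolute constant unless the Lipschitz term dominates. The hard instances have linear $\phi_i$, so in this regime convexity outside $S$ does not improve the worst case (Theorem 7.1).
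4. The interior ball cannot be replaced by the relative-interior qualification used in [3] (Theorem 7.2).

Moving towards an interior point to restore feasibility is a classical device. If the functions are convex-concave everywhere, it can be applied once, to the output of an infeasible method. Here it is needed at every query.

Earlier methods that maintain feasibility in this way work with different oracles. The online methods of [8, 14] yield the rate $\mathcal O(N^{-1/2})$ for monotone problems. Radial methods [16, 17] treat minimisation, with rate $N^{-1/2}$ for general sets and faster rates for smooth sets, up to logarithms. See also [7] for a Slater correction in variational inequalities, and [12] for violation-free distributed methods with coupling constraints. We know of no earlier dimension-free $\mathcal O(1/N)$ bound for an operator that is monotone only on an intersection of general convex sets accessed through their separate projections, even for two sets.

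We obtain the distributed method from an algorithm for the following inclusion.

**Problem 1.3.** Let $\mathcal H,\mathcal G$ be finite-dimensional real Hilbert spaces. Let $A:\mathcal H\rightrightarrows\mathcal H$ and $C:\mathcal G\rightrightarrows\mathcal G$ be maximally monotone, and let $K:\mathcal H\to\mathcal G$ be linear with $\|K\|\le1$. Let $\Omega\subseteq\mathcal H$ be closed and convex, and let $B:\Omega\to\mathcal H$ be monotone and locally Lipschitz. Find a *primal-dual solution*, that is, a pair $(z^*,u^*)\in\Omega\times\mathcal G$ with
$$-B(z^*)-K^*u^*\in A(z^*),\qquad Kz^*\in C^{-1}(u^*).$$

The algorithm has no oracle for $\Omega$, which may be much smaller than $\operatorname{dom}A$. It builds on Halpern's anchoring [9], as developed for monotone problems in [5, 11, 20], and on the metric of the primal-dual hybrid gradient method [6, 10].

The new ingredient is to use two scalings of a single sequence $(Z^k)$. The resolvent of $A$ produces $Z^k/k$, whereas $B$ is evaluated at $Z^k/(k+c)$. Anchoring keeps the infeasibility of the first point of order $1/k$, so a fixed offset $c$ places the second point in $\Omega$. The errors caused by the offset telescope, which allows the feasibility and residual estimates to be proved together.

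Sections 2 and 3 contain notation and examples. Section 4 reduces Problem 1.1 to Problem 1.3, which is solved in Section 5. Section 6 gives the distributed method, Section 7 the lower bounds, and Section 8 some open questions.

## 2 Notation and definitions

We follow [4] for convex analysis and monotone operators. We write $J_A=(\operatorname{Id}+A)^{-1}$ and $\operatorname{prox}_h=J_{\partial h}$. The indicator function and normal cone of a set $U$ are $\iota_U$ and $N_U$. We set $t_+=\max\{t,0\}$ and $1/0=+\infty$. Boldface denotes tuples $\mathbf z=(z_1,\dots,z_n)$, on which $n\times n$ matrices act blockwise. Recall that a locally Lipschitz map is Lipschitz on compact sets.

If $T$ is monotone, $a\in T(z)$, $a'\in T(z')$ and $t\ge0$, then
$$\bigl\langle (t+1)a-ta',\,(t+1)z-tz'\bigr\rangle\ \ge\ (t+1)\langle a,z\rangle-t\langle a',z'\rangle. \tag{2.1}$$
Indeed, the two sides differ by $t(t+1)\langle a-a',z-z'\rangle$. This identity underlies the homogeneous model of Andersen and Ye [1] for monotone complementarity problems.

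## 3 Convexity on the common domain

### 3.1 Robust regression with an uncertain weight matrix

**Example 3.1.** Suppose agent $i$ holds data $(Q_i,b_i)$, and an adversary chooses a symmetric matrix $\Sigma$ in
$$\phi_i(x,\Sigma)=\langle Q_ix-b_i,\ \Sigma(Q_ix-b_i)\rangle .$$
One agent enforces $0\preceq\Sigma\preceq I$. The others hold private entrywise bounds on $x$ and $\Sigma$. Every $\phi_i$ is convex-concave on the common domain, but in general not on the domain of agent $i$. Giving every agent the semidefinite constraint would restore the hypotheses of [3]. It would also replace entrywise clipping by a projection with no closed form.

Redefining the functions outside $S$ is not possible even in the scalar case. Take $\phi(x,y)=x^2y$ on $S=[-1,1]\times[0,1]$, with saddle operator $B(x,y)=(2xy,-x^2)$. Let $\tilde B$ be a monotone extension to a neighbourhood of $S$. Adding the monotonicity inequalities between $(0,-t)$ and the two points $(\pm1,0)$ gives $\tilde B_y(0,-t)\le-1$ for small $t>0$. Since $B_y(0,0)=0$, no such extension is continuous.

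### 3.2 Divergence of the forward-reflected method

**Example 3.2.** Take two agents, a scalar $x$, no variable $y$, and
$$f_1=0,\qquad f_2=\iota_{[-1,1]},\qquad \phi_1'(x)=-1-(x-1)_+-(x-1)_+^2,\qquad \phi_2'(x)=-1 .$$
Both $\phi_i$ are affine on $S=[-1,1]$, and Assumption 1.2 holds. With all mixing weights equal to $1/2$, DPRGL [3, Algorithm 2] reads
$$v^{k+1}=v^k+\tfrac12\tau_{k-1}(x_1^k-x_2^k),\qquad x_i^{k+1}=\operatorname{prox}_{\tau_kf_i}\bigl(x_i^k+\tau_ka_i^k+\tau_{k-1}(a_i^k-a_i^{k-1})\bigr),$$
where $a_1^k=-\phi_1'(x_1^k)-v^{k+1}$, $a_2^k=1+v^{k+1}$ and $0<\tau_k<1$. Start at the origin and put $e_k=(x_1^k-1)_+$. We claim that, for all $k\ge0$,
$$a_1^k\ge a_1^{k-1}\ge1,\qquad x_2^k=\min\{x_1^k,1\}.$$

This holds for $k=0$. Suppose it holds up to $k$. Then $x_1^{j+1}\ge x_1^j+\tau_j$ and $v^{j+1}-v^j=\tau_{j-1}e_j/2\ge0$ for $j\le k$. If $e_k=0$, both proximal arguments equal $x_1^k+\tau_k$. If $e_k>0$, the argument of agent 2 exceeds $1$. In both cases $x_2^{k+1}=\min\{x_1^{k+1},1\}$. Hence
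$$a_1^{k+1}-a_1^k=(e_{k+1}-e_k)(1+e_k+e_{k+1})-\tfrac12\tau_ke_{k+1}\ge0,$$
because either $e_k=0$ or $e_{k+1}-e_k\ge\tau_k$. This proves the claim.

If $(x_1^k)$ were bounded, then $\sum_k\tau_k<\infty$, so $(v^k)$ and all trial points of the linesearch would be bounded. Local Lipschitz continuity would then keep the backtracked stepsizes away from zero, a contradiction. Thus $x_1^k\to+\infty$ for every admissible choice of linesearch parameters.

## 4 Reformulation as an inclusion with a margin

The following notion is the abstract form of the interior ball.

**Definition 4.1.** A number $\rho>0$ is a *margin* for Problem 1.3 if, for all $t\ge0$, $c>0$, $z\in\operatorname{dom}A$, $\omega\in\operatorname{dom}C$ and $d\in\operatorname{span}\operatorname{dom}A$,
$$t\|Kz-\omega\|\le c\rho\ \text{ and }\ \|d\|\le c\rho\quad\Longrightarrow\quad\frac{tz+d}{t+c}\in\Omega .$$

For example, let $A=N_{S_1}$, $C=N_{S_2}$ and $\Omega=S_1\cap K^{-1}S_2$, where $S_1$ and $S_2$ contain the balls of radius $r$ about the origin. Then $r/2$ is a margin by convexity. The setting $\Omega=\overline{\operatorname{dom}}\,A$ of [3] has a margin whenever $0\in\operatorname{ri}\operatorname{dom}A$.

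Now let $W$ be a mixing matrix of the network. By this we mean that $W$ is symmetric, $W_{ij}=0$ for distinct nonadjacent agents, $0\preceq W\preceq I$, and $\ker(I-W)=\operatorname{span}\{\mathbb 1\}$. With $B_i:=(\nabla_x\phi_i,-\nabla_y\phi_i)$, define on $\mathcal H=\mathcal G=(\mathbb R^{p+q})^n$
$$A(\mathbf z)=\prod_i\partial h_i(z_i),\quad B(\mathbf z)=(B_i(z_i))_i,\quad C=N_{\{0\}},\quad K=(I-W)^{1/2},\quad\Omega=S^n. \tag{4.1}$$
This is an instance of Problem 1.3.

The network enters our bounds through
$$\gamma:=\max_{i,j}\|K^\dagger(e_i-e_j)\|,\qquad\Lambda:=\gamma\sqrt n,$$
where $K^\dagger$ is the pseudoinverse and $e_i$ are the coordinate vectors of $\mathbb R^n$. Thus $\gamma^2$ is the largest effective resistance of $I-W$, and
$$\|z_i-z_j\|\le\gamma\|K\mathbf z\|. \tag{4.2}$$
We have $\sqrt2\le\gamma\le\sqrt{2/\lambda}$, where $\lambda$ is the least positive eigenvalue of $I-W$. For a path with Laplacian $\mathcal L$ and $W=I-\mathcal L/4$, we have $\gamma^2=4(n-1)$ and $\Lambda\le2n$.

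Under Assumption 1.2, fix $L_0\ge0$ and $G_0>0$ such that every $B_i$ is $L_0$-Lipschitz and bounded by $G_0$ on $S\cap7\sqrt nR_0\mathbb B$. Put
$$\Delta:=\max_i\ \sup\{h_i(\xi)-h_i(z):\|\xi\|\le r,\ \|z\|\le R_0\}.$$
This number is finite and nonnegative, and it vanishes when the $h_i$ are indicator functions.

**Proposition 4.2.** *Under Assumption 1.2, the data (4.1) have the following properties.*

(i) *The number $\rho=r/(2\gamma)$ is a margin.*

(ii) *The primal part of every primal-dual solution is $(z^*,\dots,z^*)$ for a saddle point $z^*$ of $\Psi$.*

(iii) *Some primal-dual solution satisfies $\|\mathbf z^*\|\le\sqrt nR_0$ and $\|\mathbf u^*\|\le\gamma n(\Delta+2G_0R_0)/r$.*

*Proof.* (i) Take $t,c,\mathbf z,\mathbf d$ as in Definition 4.1, and fix $i,j$. By (4.2), $tz_i+d_i=tz_j+c\xi$ with $\|\xi\|\le(\gamma+1)\rho\le r$. Hence $(tz_i+d_i)/(t+c)$ is a convex combination of $z_j$ and $\xi$, both of which lie in $\operatorname{dom}h_j$.

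(ii) The interior ball guarantees the subdifferential sum rule. So $z^*$ is a saddle point if and only if there are $\nu_i\in\partial h_i(z^*)$ with $\sum_i(\nu_i+B_i(z^*))=0$. The kernel of $K$ consists of the constant tuples, and its range consists of the tuples with zero sum. The assertion follows.

(iii) Take a saddle point $z^*\in R_0\mathbb B$ and $\nu_i$ as above. For $\xi\in r\mathbb B$ we have $\langle\nu_i,\xi-z^*\rangle\le\Delta$, so $r\|\nu_i\|\le\Delta+\langle\nu_i,z^*\rangle$. Summing gives $r\sum_i\|\nu_i\|\le n(\Delta+G_0R_0)$. The vectors $v_i=-\nu_i-B_i(z^*)$ sum to zero. Therefore
$$\mathbf u^*=K^\dagger\mathbf v=\sum_iK^\dagger(e_i-e_1)\otimes v_i$$
is a multiplier, and $\|\mathbf u^*\|\le\gamma\sum_i\|v_i\|\le\gamma n(\Delta+2G_0R_0)/r$. ∎

## 5 An anchored primal-dual splitting algorithm with feasible evaluations

Throughout this section, $\rho$ is a margin for Problem 1.3, $R\ge\rho$, and $w^*=(z^*,u^*)$ is a primal-dual solution with $\|z^*\|\le R$. We let $L$ be a Lipschitz constant of $B$, and $G$ a bound for $\|B\|$, on $\Omega_R:=\Omega\cap6R\mathbb B$. The algorithm does not use $L$, $G$ or $u^*$.

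For a stepsize $\tau>0$, define
$$M=\begin{bmatrix}\operatorname{Id}&\tau K^*\\ \tau K&2\tau^2\operatorname{Id}\end{bmatrix},\qquad\langle w,w'\rangle_M=\langle Mw,w'\rangle .$$
For $w=(z,u)$, we have
$$\|w\|_M^2=\|z+\tau K^*u\|^2+\tau^2\bigl(2\|u\|^2-\|K^*u\|^2\bigr)=\tfrac12\|Kz+2\tau u\|^2+\|z\|^2-\tfrac12\|Kz\|^2 .$$
Thus $M\succ0$ and
$$\|z+\tau K^*u\|\le\|w\|_M,\qquad\max\{\|z\|,\|Kz+2\tau u\|\}\le\sqrt2\|w\|_M,\qquad\|M^{-1}(z,0)\|_M\le\sqrt2\|z\|. \tag{5.1}$$
The last inequality is the dual form of $\|z\|\le\sqrt2\|w\|_M$.

---

**Algorithm 1** (for Problem 1.3). Set $c=36R/\rho$ and choose any $\tau=\tau_0>0$. A *run* starts from $Z^{-1}=Z^0=0$ and $U^0=0$, and performs the following steps for $k=1,2,\dots$

**Step 1** (Dual update).
$$U^k=k\,J_{\frac1{2\tau}C^{-1}}\Bigl(\tfrac1k\bigl(U^{k-1}+\tfrac1{2\tau}KZ^{k-1}\bigr)\Bigr).$$

**Step 2** (Primal update). With $\tilde s^k=(2Z^{k-1}-Z^{k-2})/(k+c)$, compute
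$$Z^k=k\,J_{\tau A}\Bigl(\tfrac1k\bigl(Z^{k-1}-\tau K^*(2U^k-U^{k-1})-\tau(k+c)B(\tilde s^k)\bigr)\Bigr),\qquad s^k=\frac{Z^k}{k+c}.$$

**Step 3** (Backtracking). With $D^k=(Z^k-Z^{k-1},U^k-U^{k-1})$, test
$$\|D^k\|_M\le4R. \tag{5.2}$$
Only if this holds, test
$$\tau\|B(s^k)-B(\tilde s^k)\|\le\tfrac15\|s^k-\tilde s^k\|. \tag{5.3}$$
If both hold, *accept* the iteration and output $s^k$. Otherwise halve $\tau$ and start a new run.

---

**Remark 5.1.** If $B=0$, Steps 1 and 2 are Halpern's iteration applied to the primal-dual hybrid gradient method, written in variables multiplied by $k$. If $K=0$ and $c$ is replaced by $0$, Step 2 is the accelerated reflected gradient method of Cai and Zheng [5] with slightly different extrapolation weights. The Lyapunov function below is modelled on those of [5, 11].

### 5.1 Convergence analysis

Fix a run. We say that iteration $k$ is *reached* if iterations $1,\dots,k-1$ were accepted. Write
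$$Y^k=(Z^k,U^k),\qquad w^k=(z^k,u^k)=Y^k/k,\qquad D^k=(D_z^k,D_u^k),\qquad D^0=0.$$
The operator $\mathcal T(z,u):=(A(z)+K^*u)\times(C^{-1}(u)-Kz)$ is monotone and has closed graph. By Steps 1 and 2, there are $\nu^k\in A(z^k)$ and $\omega^k\in C^{-1}(u^k)$ such that
$$-MD^k-\tau(k+c)\bigl(B(\tilde s^k),0\bigr)=\tau k\bigl(\nu^k+K^*u^k,\ \omega^k-Kz^k\bigr)\in\tau k\,\mathcal T(w^k). \tag{5.4}$$
The second component and (5.1) give
$$k\|Kz^k-\omega^k\|\le\sqrt2\|D^k\|_M. \tag{5.5}$$

We first check that the algorithm is well defined.

**Lemma 5.2.** *If iteration $k$ is reached, then $\tilde s^k\in\Omega_R$. If also $\|D^k\|_M\le24R$, then $s^k\in\Omega_R$. In particular, Algorithm 1 evaluates $B$ only on $\Omega_R$.*

*Proof.* For $j<k$, (5.1) and (5.2) give $\|D^j_z\|\le6R$. Hence $\|Z^{k-1}\|\le6R(k-1)$. Both points have the form $(Z^{k-1}+d)/(k+c)$, with $d=D_z^{k-1}$ or $d=D_z^k$. In either case $d\in\operatorname{span}\operatorname{dom}A$ and $\|d\|\le36R=c\rho$.

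If $k\ge2$, then (5.5) gives $(k-1)\|Kz^{k-1}-\omega^{k-1}\|\le6R$. For every $k\ge1$, we may therefore apply Definition 4.1 with $t=k-1$ and with $c+1$ in place of $c$. This shows that the points lie in $\Omega$. Their norms are at most $6R(k+5)/(k+c)\le6R$, since $c\ge36$. ∎

Whenever $s^k\in\Omega_R$, define
$$\begin{aligned}
F^k&=\bigl(k\nu^k+(k+c)B(s^k)+K^*U^k,\ \ k\omega^k-KZ^k\bigr),\\
E^k&=\tau(k+c)M^{-1}\bigl(B(s^k)-B(\tilde s^k),0\bigr),\qquad P^k=D^k-E^k,\\
\mathcal Q_k&=k\langle\nu^k,z^k\rangle+k\langle\omega^k,u^k\rangle+(k+c)\langle B(s^k),s^k\rangle,\\
\mathcal V_k&=\|P^k\|_M^2+\|E^k\|_M^2+2\tau\mathcal Q_k .
\end{aligned}$$
Set all of these to zero for $k=0$. From (5.4) and $kz^k=(k+c)s^k$, we obtain
$$\tau F^k=-MP^k,\qquad\langle F^k,w^k\rangle=\mathcal Q_k+c\langle B(s^k),z^k\rangle. \tag{5.6}$$

The next lemma shows that the offset $c$ disturbs the decrease of $\mathcal V_k$ only at the first iteration.

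**Lemma 5.3.** *Suppose iteration $k$ is reached, $s^k\in\Omega_R$, and (5.3) holds. Then*
$$\mathcal V_k+\sum_{j=1}^k\|E^j\|_M^2\le2\tau cG\|Z^1\|. \tag{5.7}$$
*Moreover, every primal-dual solution $\bar w=(\bar z,\bar u)$ satisfies*
$$\mathcal Q_k\ge\langle F^k,\bar w\rangle-c\langle B(\bar z),\bar z\rangle. \tag{5.8}$$

*Proof.* Let $2\le j\le k$. Apply (2.1) to $A$ and $C^{-1}$ with $t=j-1$, and to $B$ with $t=j-1+c$. The terms involving $K$ cancel, so
$$\langle F^j-F^{j-1},D^j\rangle\ge\mathcal Q_j-\mathcal Q_{j-1}. \tag{5.9}$$
For $j=1$ we have $D^1=w^1$, and (5.6) gives instead
$$\langle F^1,D^1\rangle\ge\mathcal Q_1-cG\|Z^1\|. \tag{5.10}$$

Now let $1\le j\le k$. Since $(j+c)(s^j-\tilde s^j)=D_z^j-D_z^{j-1}$, inequalities (5.1) and (5.3) yield $\|E^j\|_M\le\frac25\|D^j-D^{j-1}\|_M$. Therefore
$$\|D^j-P^{j-1}\|_M^2\ge\tfrac12\|D^j-D^{j-1}\|_M^2-\|E^{j-1}\|_M^2\ge3\|E^j\|_M^2-\|E^{j-1}\|_M^2 .$$
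It follows that
$$\begin{aligned}
-2\tau\langle F^j-F^{j-1},D^j\rangle&=\|P^j\|_M^2-\|P^{j-1}\|_M^2+\|D^j-P^{j-1}\|_M^2-\|D^j-P^j\|_M^2\\
&\ge\|P^j\|_M^2-\|P^{j-1}\|_M^2+2\|E^j\|_M^2-\|E^{j-1}\|_M^2 .
\end{aligned}$$
Together with (5.9), this gives $\mathcal V_j+\|E^j\|_M^2\le\mathcal V_{j-1}$ for $j\ge2$. Together with (5.10), it gives $\mathcal V_1+\|E^1\|_M^2\le2\tau cG\|Z^1\|$. Summation proves (5.7).

Finally, put $\bar\nu=-B(\bar z)-K^*\bar u\in A(\bar z)$. On expanding, the left side of (5.8) minus its right side equals
$$k\langle\nu^k-\bar\nu,z^k-\bar z\rangle+k\langle\omega^k-K\bar z,u^k-\bar u\rangle+(k+c)\langle B(s^k)-B(\bar z),s^k-\bar z\rangle,$$
which is nonnegative by monotonicity. ∎

Lemma 5.3 requires $s^k\in\Omega$, while Lemma 5.2 requires a bound on $D^k$. We break this circle with a rough bound on $D^k$ that does not involve $B(s^k)$.

**Proposition 5.4.** *Every iteration of a run is accepted if*
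$$\tau\le\tau_*:=\min\Bigl\{\frac1{5L},\ \frac R{4\|u^*\|},\ \frac R{8cG}\Bigr\}.$$

*Proof.* The hypothesis gives $\|w^*\|_M^2\le\frac{13}8R^2$, so $\|w^*\|_M\le1.3R$. It also ensures (5.3) whenever $s^k,\tilde s^k\in\Omega_R$.

*First iteration.* Compare (5.4) with $-(B(z^*),0)\in\mathcal T(w^*)$. Monotonicity gives
$$\langle D^1+\xi,D^1-w^*\rangle_M\le0,\qquad\xi=\tau M^{-1}\bigl((1+c)B(0)-B(z^*),0\bigr).$$
Here $\|\xi\|_M\le\sqrt2\tau(c+2)G\le0.4R$. Thus $\|D^1-w^*\|_M\le\|w^*+\xi\|_M$, and $\|D^1\|_M\le3R$. By Lemma 5.2, iteration 1 is accepted. Also $\|Z^1\|\le3\sqrt2R$.

*Rough bound.* Suppose iteration $k\ge2$ is reached. Compare (5.4) at $k$ and $k-1$, and use $k(w^k-w^{k-1})=D^k-w^{k-1}$. Monotonicity of $\mathcal T$ gives
$$\Bigl\langle D^k-\tfrac k{k-1}D^{k-1}+\xi,\ D^k-w^{k-1}\Bigr\rangle_M\le0,$$
where now
$$\xi=\tau M^{-1}\Bigl((k+c)\bigl(B(\tilde s^k)-B(\tilde s^{k-1})\bigr)-\tfrac c{k-1}B(\tilde s^{k-1}),\ 0\Bigr).$$
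The vector $(k+c)(\tilde s^k-\tilde s^{k-1})=2D_z^{k-1}-D_z^{k-2}-\tilde s^{k-1}$ has norm at most $24R$. Hence $\|\xi\|_M\le\sqrt2(\frac{24}5+\frac18)R\le7R$. Since $w^{k-1}$ is the average of $D^1,\dots,D^{k-1}$, we have $\|w^{k-1}\|_M\le4R$. By Cauchy–Schwarz,
$$\|D^k\|_M\le2\|w^{k-1}\|_M+2\|D^{k-1}\|_M+\|\xi\|_M\le23R .$$

*Refined bound.* Lemma 5.2 now gives $s^k\in\Omega_R$. So (5.3) holds and Lemma 5.3 applies. Combining (5.6)–(5.8), we find
$$\|P^k-w^*\|_M^2+\|E^k\|_M^2\le\|w^*\|_M^2+2\tau cG(R+\|Z^1\|)\le\Bigl(\tfrac{13}8+\tfrac{1+3\sqrt2}4\Bigr)R^2\le3R^2 .$$
Consequently $\|D^k\|_M\le1.3R+\sqrt6R<4R$, and iteration $k$ is accepted. ∎

We can now prove convergence. The final step adapts the classical argument for Halpern's iteration [19]. Since we have not shown the primal-dual solution set to be convex, we work with a convex hull of cluster points.

**Theorem 5.5.** *Algorithm 1 restarts at most $\lceil\log_2(\tau_0/\tau_*)\rceil_+$ times, and always has $\tau\ge\min\{\tau_0,\tau_*/2\}$. In its final run, $(s^k,u^k)$ converges to a primal-dual solution.*

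*Proof.* The first sentence follows from Proposition 5.4. In the final run, the tests imply that $(D^k)$, $(w^k)$, $(E^k)$ and $(F^k)$ are bounded. By (5.8), $(\mathcal V_k)$ is bounded below, so (5.7) gives $E^k\to0$. Moreover, $z^k-s^k\to0$ and
$$F^k/k-(1+c/k)\bigl(B(s^k),0\bigr)\in\mathcal T(w^k).$$
Since $\Omega$ and the graph of $\mathcal T$ are closed, every cluster point of $(w^k)$ is a primal-dual solution.

Put $\pi_k=\langle B(s^k),z^k\rangle$. Let $\mathcal C$ be the convex hull of the cluster points of $(w^k,\pi_k)$, which is compact. Each cluster point has the form $(\bar w,\langle B(\bar z),\bar z\rangle)$ for a solution $\bar w$. By (5.6) and (5.8), each cluster point $(w,\pi)$ therefore satisfies
$$\langle F^k,w^k-w\rangle\ge c(\pi_k-\pi)\qquad\text{for all }k. \tag{5.11}$$
This inequality is affine in $(w,\pi)$, so it holds throughout $\mathcal C$.

Let $(\hat w,\hat\pi)$ minimise $\frac12\|w\|_M^2+\tau c\pi$ over $\mathcal C$. The optimality condition and $E^k\to0$ show that
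$$\delta_k:=\langle\hat w-E^k,w^k-\hat w\rangle_M+\tau c(\pi_k-\hat\pi)$$
satisfies $\liminf_k\delta_k\ge0$. By (5.6) and (5.11),
$$\tfrac12\|Y^k-k\hat w\|_M^2-\tfrac12\|Y^{k-1}-(k-1)\hat w\|_M^2\le k\langle D^k-\hat w,w^k-\hat w\rangle_M\le-k\delta_k .$$
Summing yields $k^2\|w^k-\hat w\|_M^2\le2\sum_{j\le k}j(-\delta_j)_+=o(k^2)$. Hence $w^k\to\hat w$, and $\hat w$ is a solution. ∎

### 5.2 Last-iterate convergence rates

**Theorem 5.6.** *At every accepted iteration of every run,*
$$\|\nu^k+B(s^k)+K^*u^k\|\le\frac{7R/\tau+cG}k,\qquad\|Kz^k-\omega^k\|\le\frac{6R}k,\qquad\|z^k-s^k\|\le\frac{6cR}k. \tag{5.12}$$
*Furthermore, for all $z\in\mathcal H$,*
$$k\langle\nu^k,z^k-z\rangle+k\langle u^k,\omega^k-Kz\rangle+(k+c)\langle B(s^k),s^k-z\rangle\le\frac{\|z\|^2}{2\tau}+6cGR. \tag{5.13}$$

*Proof.* The first component of $\tau F^k$ is
$$-(D_z^k+\tau K^*D_u^k)+\tau(k+c)\bigl(B(s^k)-B(\tilde s^k)\bigr).$$
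By (5.1)–(5.3), its norm is at most $4R+\frac{12}5R\le7R$. This gives the first estimate. The other two follow from (5.5) and $z^k-s^k=(c/k)s^k$.

The left side of (5.13) equals
$$\mathcal Q_k-\langle F^k,(z,0)\rangle=\mathcal Q_k+\tfrac1\tau\langle P^k,(z,0)\rangle_M\le\frac{\mathcal V_k+\|z\|^2}{2\tau}.$$
It remains to use (5.7) and $\|Z^1\|\le6R$. ∎

For the variational inequality over $\Omega=S_1\cap K^{-1}S_2$ described after Definition 4.1, the first two terms in (5.13) are nonnegative when $z\in\Omega$. The feasible point $s^k$ thus satisfies
$$\max_{z\in\Omega\cap R\mathbb B}\langle B(s^k),s^k-z\rangle\le\frac{R^2/(2\tau)+6cGR}{k+c},$$
at the cost of one projection onto each set per iteration.

## 6 A feasible distributed algorithm for min-max problems

We apply Algorithm 1 to (4.1) with $R=\sqrt nR_0$ and $\rho=r/(2\gamma)$. The dual resolvent is then the identity. After the substitution $\mathbf V^k=K\mathbf U^k$, as in [3], only $K^2=I-W$ remains in the iteration.

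---

**Algorithm 2** (for Problem 1.1). Set $c=72\Lambda R_0/r$ and choose any $\tau=\tau_0>0$. A run starts from $Z_i^{-1}=Z_i^0=V_i^0=0$. For $k=1,2,\dots$, each agent $i$ performs the following steps.

**Step 1** (Communication and dual update).
$$m_i=Z_i^{k-1}-\sum_jW_{ij}Z_j^{k-1},\qquad V_i^k=V_i^{k-1}+\frac{m_i}{2\tau}.$$

**Step 2** (Primal update). With $\tilde s_i^k=(2Z_i^{k-1}-Z_i^{k-2})/(k+c)$, compute
$$Z_i^k=k\operatorname{prox}_{\tau h_i}\Bigl(\tfrac1k\bigl(Z_i^{k-1}-\tau V_i^k-\tfrac12m_i-\tau(k+c)B_i(\tilde s_i^k)\bigr)\Bigr),\qquad s_i^k=\frac{Z_i^k}{k+c}.$$

**Step 3** (Backtracking). With $d_i=Z_i^k-Z_i^{k-1}$, use a global scalar sum to test
$$\sum_i\bigl(\|d_i\|^2+\langle m_i,d_i+\tfrac12Z_i^{k-1}\rangle\bigr)\le16nR_0^2 .$$
Only if this holds, test
$$\sum_i\bigl(25\tau^2\|B_i(s_i^k)-B_i(\tilde s_i^k)\|^2-\|s_i^k-\tilde s_i^k\|^2\bigr)\le0 .$$
If both hold, accept and output $s_i^k$. Otherwise halve $\tau$ and start a new run.

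---

Since $\mathbf U^k-\mathbf U^{k-1}=K\mathbf Z^{k-1}/(2\tau)$, these tests are exactly (5.2) and (5.3).

We measure accuracy on the original problem. For $(\hat x,\hat y)\in\bigcap_j\operatorname{dom}h_j$, let
$$\operatorname{Gap}(\hat x,\hat y):=\sup\Bigl\{\Psi(\hat x,y)-\Psi(x,\hat y):(x,y)\in R_0\mathbb B\cap\bigcap_j\operatorname{dom}h_j\Bigr\}.$$
This is nonnegative, and it is the full duality gap when $S\subseteq R_0\mathbb B$. Define also
$$\Theta:=5L_0R_0^2+576\,\Lambda\,\frac{R_0}r\,(G_0R_0+\Delta).$$

**Theorem 6.1.** *Consider Problem 1.1 under Assumption 1.2. Algorithm 2 has the following properties.*

(i) *All gradients are evaluated in $S$, and every output $s_i^k$ lies in $\bigcap_j\operatorname{dom}h_j$.*

(ii) *There are at most $\lceil\log_2(\tau_0\Theta/R_0^2)\rceil_+$ restarts. In the final run, the sequences $(s_i^k)$ converge to a common saddle point of $\Psi$.*

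(iii) *At every accepted iteration $k$ of every run, each agent $i$ has*
$$\operatorname{Gap}(s_i^k)\le\frac n{k+c}\Bigl(\frac{R_0^2}{2\tau}+\Theta\Bigr)\le\frac n{k+c}\Bigl(\frac{R_0^2}{2\tau_0}+2\Theta\Bigr).$$

(iv) *If $\tau_0=R_0^2/\Theta$, the tests can be omitted. Each iteration then uses one gradient and one proximal step per agent, one communication round, and no global operation. After $N$ iterations,*
$$\operatorname{Gap}(s_i^N)\le\frac{3n\Theta}{2N}.$$

*Proof.* By Proposition 4.2, Section 5 applies with $L=L_0$ and $G=\sqrt nG_0$, and
$$\frac1{\tau_*}\le\max\Bigl\{5L_0,\ \frac{4\Lambda(\Delta+2G_0R_0)}{rR_0},\ \frac{576\Lambda G_0}r\Bigr\}\le\frac\Theta{R_0^2}.$$
Lemma 5.2 and Theorem 5.5 give the first part of (i) and all of (ii).

Fix an accepted iteration and an agent $i$. Since $\omega^k=0$, (4.2) and (5.12) give $\|Z_i^k-Z_j^k\|\le6\gamma R\le cr$ for every $j$. Hence
$$s_i^k=\frac{kz_j^k+c\xi_j}{k+c}\quad\text{with }\|\xi_j\|\le r,\qquad(k+c)\|s_i^k-s_j^k\|\le cr .$$
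In particular $s_i^k\in\operatorname{dom}h_j$, which completes (i).

Let $z=(x,y)$ be admissible in the definition of the gap. Convexity of $h_j$ yields
$$(k+c)\bigl(h_j(s_i^k)-h_j(z)\bigr)\le k\langle\nu_j^k,z_j^k-z\rangle+c\Delta. \tag{6.1}$$
Put $\psi_j(x',y')=\phi_j(x',y)-\phi_j(x,y')$. Since $S$ is a product set on which $\phi_j$ is convex-concave, $\psi_j(s)\le\langle B_j(s),s-z\rangle$ for $s\in S$. Also, $\psi_j$ is $2G_0$-Lipschitz on $S\cap6R\mathbb B$. Therefore
$$(k+c)\psi_j(s_i^k)\le(k+c)\langle B_j(s_j^k),s_j^k-z\rangle+2G_0cr. \tag{6.2}$$

Add (6.1) and (6.2), sum over $j$, and apply (5.13) at $(z,\dots,z)\in\ker K$. Writing $s_i^k=(\hat x,\hat y)$, we obtain
$$(k+c)\bigl(\Psi(\hat x,y)-\Psi(x,\hat y)\bigr)\le\frac{nR_0^2}{2\tau}+nc\,(8G_0R_0+\Delta)\le n\Bigl(\frac{R_0^2}{2\tau}+\Theta\Bigr).$$
This proves (iii), because $1/\tau\le\max\{1/\tau_0,2\Theta/R_0^2\}$. Assertion (iv) follows from (iii) and Proposition 5.4. ∎

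**Remark 6.2.** If a coordinator can sum vectors, then only $\sum_i\phi_i$ needs to be convex-concave on $S$. Apply Algorithm 1 with $A=0$, $B=\sum_iB_i$, $\Omega=S$ and $Kz=n^{-1/2}(z,\dots,z)$, taking for $C$ the subdifferential of $\boldsymbol\omega\mapsto\sum_ih_i(\sqrt n\,\omega_i)$. The argument of Proposition 4.2(i) gives the margin $r/(2\sqrt n)$.

## 7 Lower bounds

We use a span model in the style of [2, 18], and borrow from those works the idea of dividing a chain of coordinates between two agents. Our instances are minimisation problems, so there is no variable $y$.

In a *span method*, each agent stores a subspace, initially $\{0\}$. A local step of agent $i$ adjoins $\nabla\phi_i(x)$ or $\operatorname{prox}_{\tau f_i}(x)$, for any stored $x$ and any $\tau>0$. A communication round adjoins the subspaces of its neighbours. Local steps are unlimited, and outputs must be stored vectors. Coefficients are arbitrary, so global scalar sums are free. Algorithm 2 is a span method, as is DPRGL started at the origin.

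**Theorem 7.1.** *Let the network be a path with $n\ge2$ nodes. Let $G_0>0$, $0<r\le R_0/4$ and $N\ge(n-1)R_0/r$. There is an instance satisfying Assumption 1.2, with $S\subseteq R_0\mathbb B$, indicator functions $f_i$, and linear functions $\phi_i$ of norm $G_0$, for which every $x\in S$ produced by a span method in $N$ rounds satisfies*
$$\operatorname{Gap}(x)\ge\frac{n(n-1)G_0R_0^2}{28\,rN}.$$

*Proof.* By scaling, assume $R_0=2$, so that $r\le\frac12$. Let $m=2+\lfloor N/(n-1)\rfloor$ and write $x=(t,\xi_1,\dots,\xi_m)$. Put $\xi_0=t/\sqrt m$ and $\delta_l=\xi_{l-1}-\xi_l$ for $1\le l\le m$. Define
$$S_{\rm odd}=\Bigl\{x\in2\mathbb B:\Bigl(\sum_{l\text{ odd}}\delta_l^2\Bigr)^{1/2}\le3r(1-t)\Bigr\},$$
and define $S_{\rm even}$ in the same way. Give these constraints to the two endpoints of the path, and set $f_i=0$ for the other agents. Let $\phi_i(x)=-G_0t$ for all $i$.

On $r\mathbb B$, each square root is at most $\sqrt2r<3r(1-t)$. The point with $t=1$ and $\xi_l=m^{-1/2}$ is a solution. Thus Assumption 1.2 holds, and $\operatorname{Gap}(x)=nG_0(1-t)$ on $S$.

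Let $\mathcal E_j=\{x:\xi_l=0\text{ for }l>j\}$. All gradients lie in $\mathcal E_0$. Reflection through $\mathcal E_j$ preserves $t$, $\|x\|$, and every $|\delta_l|$ except possibly $|\delta_{j+1}|$. By uniqueness of projections, the projection onto $S_{\rm odd}$ preserves $\mathcal E_j$ for odd $j$, and the projection onto $S_{\rm even}$ preserves it for even $j$.

New coordinates must therefore be created alternately at the two endpoints, and each one after the first takes $n-1$ further rounds. Since $(m-1)(n-1)>N$, every output has $\xi_m=0$. If the output is feasible, then
$$\frac t{\sqrt m}=\sum_{l=1}^m\delta_l\le\sqrt{2m}\cdot3r(1-t),\qquad\text{so}\qquad1-t\ge\frac1{1+3\sqrt2\,rm}.$$
With $a=rN/(n-1)\ge2$, we have $rm\le1+a$ and $1+3\sqrt2(1+a)\le7a$. Hence $\operatorname{Gap}(x)\ge nG_0/(7a)$, as claimed. ∎

On a path we may take $\Lambda\le2n$. Theorems 6.1(iv) and 7.1 then determine the optimal worst-case gap over instances with $L_0\le nG_0/r$ and $\Delta\le G_0R_0$. In the range of Theorem 7.1 it is, up to absolute constants,
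$$\frac{n^2G_0R_0^2}{rN}.$$
This value is the same whether the $\phi_i$ are convex-concave everywhere or only on $S$.

Without an interior ball, the two classes behave differently.

**Theorem 7.2.** *For every $N$, there is a two-agent instance of Problem 1.1 with the following properties.*

(i) *The $f_i$ are indicator functions of subspaces, and the $\nabla\phi_i$ are globally Lipschitz with an absolute constant.*

(ii) *There is a solution $x^*$ with $\|x^*\|=\sqrt3$ and $\nabla\phi_1(x^*)=\nabla\phi_2(x^*)=0$. In particular, zero is a multiplier.*

(iii) *For all vectors $x_1,x_2$ produced by a span method in $N$ rounds, and all $\nu_i\in\operatorname{range}\partial f_i$,*
$$\|\nabla\phi_1(x_1)+\nabla\phi_2(x_2)+\nu_1+\nu_2\|\ge1/\sqrt3 .$$

*Proof.* Let $m=N+2$ and $x=(\xi_1,\dots,\xi_{3m})$. Agent 1 holds the constraints $\xi_l=\xi_{l+1}$ for odd $l$, and agent 2 holds those for even $l$. Thus $S=\operatorname{span}\{\mathbb 1\}$. Put $a=m^{-1/2}\sum_{l\le m}\xi_l$ and $b=m^{-1/2}\sum_{l>2m}\xi_l$, and define
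$$\phi_1(x)=-a+\tfrac12b^2+\sin(a-b)\sin^2(\pi b/2),\qquad\phi_2=0 .$$
The linear forms $a,b$ are orthonormal, so the Hessian of $\phi_1$ is bounded by an absolute constant. On $S$ we have $a=b$, and $\phi_1=-a+a^2/2$ is convex. Its minimiser there is $x^*=m^{-1/2}\mathbb 1$, where $a=b=1$ and $\nabla\phi_1=0$. This proves (i) and (ii).

Let $\mathcal E_j$ be the span of the first $j$ coordinate vectors. On $\mathcal E_{2m}$ we have $b=0$, so $\nabla\phi_1=-\nabla a\in\mathcal E_m$. For each $j$, each agent's projection preserves $\mathcal E_j$ or $\mathcal E_{j+1}$. By induction, all vectors stored after $N$ rounds lie in $\mathcal E_{m+N+1}\subseteq\mathcal E_{2m}$. Since $\nu_i\perp\mathbb 1$, the vector in (iii) has inner product $-\sqrt m$ with $\mathbb 1$. As $\|\mathbb 1\|=\sqrt{3m}$, (iii) follows. ∎

Subspaces always satisfy the relative-interior qualification. If the $\phi_i$ were convex everywhere, properties (i) and (ii) would give a residual of order $1/N$ with an absolute constant, by (5.12) with $\Omega=\mathcal H$ and $\rho=R$. The obstruction in Theorem 7.2 is therefore the lack of convexity outside $S$.

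## 8 Concluding remarks

An agent need not hold the constraints that make its saddle function convex-concave. Given a common interior ball, the agents can remain inside one another's constraint sets at every gradient evaluation and still attain a last-iterate gap of order $1/N$. Unlike DPRGL, the method requires this ball and a bound on the norm of a solution as inputs. Our numerical constants have not been optimised.

We have proved optimality only on path networks and for span methods. The best network factor on other graphs remains open. So does the optimal rate when the ball exists but is unknown, or when it is replaced by an error bound for the intersection.
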